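\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Receding Horizon Learning without Stabilizable Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certainty equivalence receding horizon scheme is shown to regulate every stabilizable and detectable discrete-time linear system from input and output data, given an upper bound of the state dimension. The estimator is ordinary least squares or a proximal iteration with arbitrary initialization. Its estimates need not be stabilizable or convergent, and no excitation signal is added. The controller confines the input to a box that scales with the measured signals and applies each plan over its whole horizon. For horizons above an explicit bound, every box works for one input and almost every box works for several. State and input are square summable whenever the disturbances are. A normalized estimator gives global exponential stability in the absence of disturbances. If two tuning constants exceed system-dependent thresholds, it also gives a linear bound for arbitrary disturbances and local stabilization of nonlinear systems. In contrast, the terminal weighting scheme of Ebenbauer, Pfitz and Yu is shown to diverge, for some admissible tunings, from open sets of initial conditions.
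\end{abstract}

\section{Introduction}

The simplest way to control an unknown linear system is to fit a model to the data and to compute the input as if the model were correct. The classical obstacle to this certainty equivalence approach is the \emph{loss of stabilizability problem}. Standard estimators predict the closed loop trajectory well, but the estimates may approach a model that cannot be stabilized, and then the usual convergence proofs break down \cite{GS,PM}.

Ebenbauer, Pfitz and Yu \cite{EPY} proposed to regard the estimate as a \emph{signal model}, whose only task is to predict the closed loop trajectory. They combined a proximal estimator with a receding horizon controller that has a growing terminal weight. Their goal was to regulate all stabilizable and detectable systems of bounded order by online optimization alone. Their convergence theorem assumes that the optimal feedback gains stay bounded along the closed loop, and they ask when this holds. They also name adaptive tuning, robustness and the local stabilization of nonlinear systems as aims. Behind these points is one question: \emph{can a certainty equivalence controller be built for which good prediction of the closed loop trajectory is enough?}

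Controllers for this class of systems are known to exist if one allows a search over controllers \cite{Mar}. Estimator-based designs overcome the loss of stabilizability by an additional mechanism. Some modify the estimates \cite{LZ,CC} or treat overmodeling by a special construction \cite{Kre}. Others use deliberate excitation, either proportional to the signals \cite{KS}, or temporarily \cite{Pol,GE}, or by cycling through a list of gains near the singular models \cite{PM}. The last approach, due to Pait and Morse for single-input single-output systems, is the closest to ours in that it leaves the estimator alone. Without such a mechanism, the available guarantees restrict the models. The theorem that certainty equivalence makes the closed loop detectable from the prediction error \cite{HM} requires a controller that stabilizes the estimated model. The exponential bounds of Miller \cite{Mil} require a known compact convex set of coprime models, and nonconvex sets are handled with multiple estimators \cite{SM}. The recent certainty equivalent predictive controller of K\"ohler \cite{Koh} covers nonlinear systems and hard input constraints, but requires open loop stability or small uncertainty.

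We answer the question affirmatively, for controllers that apply each plan over its whole horizon. The idea is to replace the terminal weight by an input constraint. If the model cannot be steered to the terminal set within the constraint, then a best attempt is bang-bang in all but a few entries, however weakly the input acts on the model. For almost every box, \emph{all} such inputs are exciting. So either the plan reaches the terminal set, or the prediction error is large, or the model is accurate on the whole reachable subspace of the system.

The contributions are as follows.
\begin{itemize}
\item Theorem \ref{thm:key} bounds the state by the prediction error, uniformly over any bounded set of models. No stabilizability of the model is assumed.
\item Theorem \ref{thm:main} gives convergence for every stabilizable and detectable multivariable system of order at most $m$, every initial state, every initial estimate and every square summable disturbance. Boundedness of the gains is part of the conclusion.
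\item Theorem \ref{thm:exp} gives exponential stability with a normalized estimator. For sufficiently large tuning constants it gives a convolution bound as in \cite{Mil}, with one estimator and without a set of stabilizable models.
\item Theorems \ref{thm:c1} and \ref{thm:c2} show that the scheme of \cite{EPY} needs a change. For certain tunings it diverges on an open set, in one case with gains that tend to zero.
\end{itemize}
To our knowledge, convergence for this class of systems has not been proved before for a certainty equivalence scheme with unmodified estimates and no separately designed excitation.

\section{Problem Statement}

Consider the system
\begin{align}\label{sys}
z(k+1)=Fz(k)+Gv(k)+w_z(k),\qquad y(k)=Hz(k)+w_y(k),\qquad k\ge0,
\end{align}
with state $z(k)\in\R^n$, input $v(k)\in\R^q$, output $y(k)\in\R^p$ and disturbance $w=(w_z,w_y)$.

\begin{ass}\label{ass:sys}
The pair $(F,G)$ is stabilizable and $(F,H)$ is detectable. The controller knows an integer $m\ge n$ and the measured inputs and outputs.
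\end{ass}

Signals are set to zero at negative times. As in \cite{EPY}, we work with the lifted signal
\begin{align}\label{lift}
x(k)=\big(y(k),\dots,y(k-m+1),\,v(k-1),\dots,v(k-m+1)\big)\in\R^{\bar n},\qquad \bar n=mp+(m-1)q .
\end{align}
A \emph{model} is any matrix $\Theta=[A,B]\in\R^{\bar n\times(\bar n+q)}$. It predicts $x(k+1)$ by $\Theta\phi(k)$, where $\phi(k)=(x(k),v(k))$. We write $|\cdot|$ for the Euclidean norm of a vector or a finite sequence of vectors, and $\|\cdot\|$ for the Frobenius norm.

The goal is to drive $z(k)$ and $v(k)$ to zero. Section \ref{sec:ctrl} treats the controller, Section \ref{sec:est} the estimator and Section \ref{sec:all} their interconnection. Section \ref{sec:cex} contains the counterexamples. The proofs are collected in the Appendix.

\section{An Input-constrained Receding Horizon Control Scheme}\label{sec:ctrl}

\subsection{Problem Setup}

Consider a system with measured state $x(t)\in\R^{\bar n}$ and unknown $\Theta_*=[A_*,B_*]$,
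\begin{align}\label{true}
x(t+1)=A_*x(t)+B_*v(t)+d(t).
\end{align}

\begin{ass}\label{ass:poly}
There is a monic polynomial $\pi$ of degree $\nu\ge1$ with $\pi(A_*)B_*=0$. The horizon satisfies $N\ge\bar n+q(\nu+1)$.
\end{ass}

One can always take $\nu=\bar n$. The reachable subspace of \eqref{true} is $\cR=\mathrm{im}[B_*,A_*B_*,\dots,A_*^{\nu-1}B_*]$.

Fix weights $Q,R>0$, a number $\gamma\in[0,1)$ and a box of input sequences
\[
\cU=\{u=(u_0,\dots,u_{N-1})\in\R^{qN}:\ |u_{t,i}|\le\beta_{t,i}\text{ for all }t,i\},\qquad \beta_{t,i}>0 .
\]
For a state $x$, a model $\Theta=[A,B]$ and a gain $L\ge1$, consider
\begin{align}\label{P1}
\begin{split}
\min~&\sum_{t=0}^{N-1}x_t^\top Qx_t+u_t^\top Ru_t\\
\text{s.t. }&x_{t+1}=Ax_t+Bu_t,\quad x_0=x,\quad u\in L|x|\,\cU,\quad |x_N|\le\gamma|x| .
\end{split}
\end{align}
This is a standard problem, with a terminal equality constraint if $\gamma=0$ and a contractive constraint \cite{KM} otherwise. If it is infeasible, we come as close to the terminal set as possible:
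\begin{align}\label{P2}
\min_{u\in L|x|\,\cU}|P_\Theta(x,u)|,\qquad P_\Theta(x,u)=A^Nx+\sum_{t=0}^{N-1}A^{N-1-t}Bu_t .
\end{align}
The \emph{plan} is the solution of \eqref{P1} if that problem is feasible. Otherwise it is any vertex of the solution set of \eqref{P2}. Both problems are convex, and a plan exists for every model, including $B=0$. All $N$ inputs of the plan are applied, as in multistep predictive control \cite{GP}.

\subsection{Results}

Call a point of a box \emph{saturated} if at most $\bar n$ of its $qN$ entries lie strictly between their bounds. The first lemma is a form of the bang-bang principle.

\begin{lem}\label{lem:sat}
Let $N\ge\bar n$ and let \eqref{P1} be infeasible. Then the solution set of \eqref{P2} is a polytope whose vertices are saturated. For $\Theta$ outside a proper algebraic set, it is a single point.
\end{lem}

Let $T(u)$ be the $q(\nu+1)\times N$ matrix with columns $(u_t,u_{t-1},\dots,u_{t-\nu})$, $t=0,\dots,N-1$, where $u_t=0$ for $t<0$. We call $u$ \emph{exciting} if $T(u)$ has full row rank. This is persistency of excitation \cite{Wil} for the sequence preceded by zeros. We call $\cU$ \emph{admissible} if each of its saturated points is exciting.

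\begin{lem}\label{lem:box}
Let $N\ge\bar n+q(\nu+1)$. If $q=1$, every box is admissible. For any $q$, the box is admissible for Lebesgue almost every $\beta\in(0,\infty)^{qN}$.
\end{lem}

Admissibility involves only the dimensions. A box drawn once at random therefore serves, with probability one, all systems, models and initial conditions at the same time. The next theorem is the main result of this section.

\begin{thm}\label{thm:key}
Let Assumption \ref{ass:poly} hold and let $\cU$ be admissible. Then there is $L_*\ge1$, and for every $M>0$ there is $C>0$, with the following property. Let $\|\Theta\|\le M$ and $L\ge L_*$, and apply the plan $u$ to \eqref{true} from any $x(0)$ and with any disturbance $d$. Then
\begin{align}\label{key}
|x(N)|\le\max\{\gamma,\,C/L\}\,|x(0)|+C\big(\dist(x(0),\cR)+|\be|+|\bd|\big),
\end{align}
where $\be$ and $\bd$ collect $e(t)=x(t+1)-Ax(t)-Bu_t$ and $d(t)$ for $t=0,\dots,N-1$.
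\end{thm}

The constants depend on the system and on the box. They do not deteriorate as $\Theta$ approaches or enters the set of unstabilizable models.

\begin{rem}
Admissibility cannot be dropped. Take $x(t+1)=2x(t)+v_1(t)+v_2(t)$, the model $A=2$, $B=(\delta,-\delta)$, and let $\cU$ be a cube. For small $\delta>0$ the plan has $u_{t,1}=-u_{t,2}$. Then $x(N)=2^Nx(0)$, while $|\be|\to0$ as $\delta\to0$.
\end{rem}

\begin{rem}
Feedback within the horizon is possible. After measuring $x(t)$, one may replace the remaining inputs by others in the same box that do not increase the norm of the terminal state predicted by $\Theta$ from $x(t)$. If the plan came from \eqref{P2}, its entries at the bounds must be kept, so that the applied sequence is still saturated. The predicted terminal norm then grows by at most $C|e(t)|$ per step. Hence \eqref{start} below remains true, and the proof of Theorem \ref{thm:key} goes through with the applied sequence in Step 1.
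\end{rem}

\section{The Estimation Scheme}\label{sec:est}

\subsection{Problem Setup}

Suppose that the data satisfy \eqref{true}. We use the proximal estimator of \cite{EPY} with quadratic costs:
\begin{align}\label{est}
\begin{split}
f_k(\Theta)&=c_k\sum_{i=\max\{0,k-\bar N+1\}}^{k}|x(i+1)-\Theta\phi(i)|^2,\\
\Theta_k^\circ&=\argmin_{\|\Theta\|\le M}\ f_k(\Theta)+\|\Theta-\Theta_k\|^2,\qquad
\Theta_{k+1}=(1-\lambda_k)\Theta_k^\circ+\lambda_k\Theta_k .
\end{split}
\end{align}
Here $\|\Theta_0\|\le M\le\infty$ and $0\le\lambda_k\le\lambda_{\max}<1$.

\emph{Block} $j$ consists of the times $k=jN,\dots,jN+N-1$. Let $\bphi_j$, $\bd_j$ and $\be_j$ collect $\phi(k)$, $d(k)$ and $e(k)=x(k+1)-\Theta_{jN}\phi(k)$ over this block. We consider three estimators.
\begin{itemize}
\item[(E1)] The scheme \eqref{est} with $c_k=1$, $M=\infty$ and any $\bar N\ge1$.
\item[(E2)] Ordinary recursive least squares: $\Theta_k$ minimizes $J_k(\Theta)=\|\Theta-\Theta_0\|^2+\sum_{i=0}^{k-1}|x(i+1)-\Theta\phi(i)|^2$.
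\item[(E3)] The scheme \eqref{est} with $\bar N=N$ and $\lambda_k=0$, normalized and run once per block. That is, $c_k=|\bphi_j|^{-2}$ if $k$ is the last time of a block $j\ge1$ with $\bphi_j\ne0$, and $c_k=0$ otherwise.
\end{itemize}
The use of a scale-invariant update to obtain exponential bounds follows \cite{Mil}.

\subsection{Results}

We need only estimates of a standard kind (compare \cite{GS}), which hold for every input.

\begin{lem}\label{lem:est}
(a) If $d\in\ell_2$, then (E1) and (E2) satisfy, for every $\Theta_0$,
\begin{align}\label{pred}
\sup_j\|\Theta_{jN}\|<\infty,\qquad \sum_{j=0}^\infty\frac{|\be_j|^2}{1+|\bphi_j|^2}<\infty .
\end{align}
(b) If $\|\Theta_*\|\le M$, then (E3) satisfies, for $j\ge1$ with $\bphi_j\neq0$,
\begin{align}\label{norm}
\|\Theta_{(j+1)N}-\Theta_*\|^2+\frac{|\be_j|^2}{2|\bphi_j|^2}\le\|\Theta_{jN}-\Theta_*\|^2+\frac{|\bd_j|^2}{|\bphi_j|^2}.
\end{align}
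\end{lem}

\section{The Overall Scheme}\label{sec:all}

The next lemma connects \eqref{sys} with \eqref{true}. It bounds the distance and disturbance terms in \eqref{key} independently of the input.

\begin{lem}\label{lem:lift}
Let Assumption \ref{ass:sys} hold. There are $\Theta_*$, a monic $\pi$ of degree $\nu=2m-1$ with $\pi(A_*)B_*=0$, and constants $C>0$, $\rho\in(0,1)$ such that, for every solution of \eqref{sys}, the signal \eqref{lift} satisfies \eqref{true} with
\[
|d(k)|\le C\omega(k+1),\qquad \dist(x(k),\cR)\le C\omega(k),\qquad
\omega(k):=\rho^k|z(0)|+\sum_{i=0}^k\rho^{k-i}|w(i)| .
\]
If $w=0$, then $d(k)=0$ for $k\ge m-1$.
\end{lem}

\begin{ass}\label{ass:design}
The horizon satisfies $N\ge m(p+3q)-q$, and $\cU$ is admissible for $\nu=2m-1$.
\end{ass}

This lower bound equals $\bar n+q(\nu+1)$, so Lemma \ref{lem:box} applies. The \emph{closed loop} is defined as follows. At time $jN$, compute the plan for the state $x(jN)$, the current estimate $\Theta_{jN}$ and a gain $L_j\ge1$. Apply it to \eqref{sys} during block $j$.

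\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:sys} and \ref{ass:design} hold. Use (E1) or (E2) and the gain
\begin{align}\label{gain}
L_j^2=\log\Big(3+\sum_{i=0}^j|x(iN)|^2\Big).
\end{align}
Then, for every $z(0)$, every $\Theta_0$ and every $w\in\ell_2$, the sequence $L_j$ is bounded and $z,v\in\ell_2$. In particular, $z(k)\to0$ and $v(k)\to0$. The same holds for any other sequence of models that satisfies \eqref{pred} along the closed loop.
\end{thm}

The last statement is the precise sense in which prediction is enough. The rule \eqref{gain} is a slow version of the classical adaptation of a gain by the output energy \cite{BW}.

\begin{thm}\label{thm:exp}
Let Assumptions \ref{ass:sys} and \ref{ass:design} hold and use (E3).

(a) Let $w=0$ and $M=\infty$. Fix any sequence $L_j\ge1$ with $L_j\to\infty$ and $L_j^2/j\to0$. Then for every $\Theta_0$ there are $C>0$ and $\kappa\in(0,1)$ such that $|z(k)|+|v(k)|\le C\kappa^k|z(0)|$ for all $z(0)$ and $k$.

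(b) Let $\|\Theta_*\|\le M<\infty$, with $\Theta_*$ from Lemma \ref{lem:lift}. There is $L_0$, depending on the system, the design and $M$, such that for every constant gain $L_j=L\ge L_0$ there are $C>0$ and $\kappa\in(0,1)$ with
\begin{align}\label{iss}
|z(k)|+|v(k)|\le C\Big(\kappa^k|z(0)|+\sum_{i=0}^k\kappa^{k-i}|w(i)|\Big)
\end{align}
for all $k$, all $z(0)$, all $w$ and all $\|\Theta_0\|\le M$.
\end{thm}

In (a), a single schedule such as $L_j=(j+1)^{1/4}$ serves all systems, however slowly their uncontrollable modes decay.

\begin{cor}\label{cor:nl}
Consider $z(k+1)=f(z(k),v(k))$, $y(k)=h(z(k))$, where $f$ and $h$ vanish and are differentiable at the origin. Suppose that the linearization satisfies Assumption \ref{ass:sys}, and set up the scheme for it as in Theorem \ref{thm:exp}(b). Then there are $r,C>0$ and $\kappa\in(0,1)$ such that $|z(k)|+|v(k)|\le C\kappa^k|z(0)|$ whenever $|z(0)|\le r$ and $\|\Theta_0\|\le M$.
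\end{cor}

The initial estimate in Corollary \ref{cor:nl} need not be close to the linearization.

\begin{rem}
Some system-dependent threshold in Theorem \ref{thm:exp}(b) is unavoidable. Suppose that a deterministic causal controller achieves \eqref{iss} for the scalar system $F=G=H=0$. There $y=w_y$ is arbitrary, so $|v(k)|\le C_0\max_{i\le k}|y(i)|$ for all output sequences. Under the same controller, the state of $z(k+1)=(C_0+2)z(k)+v(k)$, $y=z$, at least doubles in modulus in each step.
\end{rem}

\section{Counterexamples for Terminal Weighting}\label{sec:cex}

We now consider the scheme of \cite{EPY} for the system $x(k+1)=ax(k)+b^\top v(k)$ with measured scalar state. We choose both horizons equal to one, quadratic estimator costs, a constant relaxation $\lambda$ and the terminal weight $x(k)^2/\epsilon(k)$. With the estimate $\theta_k=(a_k,b_k)$, the scheme reads
\begin{align}
v(k)&=-\frac{a_kx(k)R^{-1}b_k}{\tau_k+b_k^\top R^{-1}b_k},\qquad \tau_k=\frac{\epsilon(k)}{x(k)^2},\label{old1}\\
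\theta_{k+1}&=\theta_k+(1-\lambda)\frac{\phi(k)\big(x(k+1)-\theta_k^\top\phi(k)\big)}{1+|\phi(k)|^2}.\label{old2}
\end{align}
In \cite[Theorem 3]{EPY}, any positive sequence $\epsilon(k)\to0$ is allowed.

\subsection{One input}

\begin{thm}\label{thm:c1}
Let $q=1$, $R=1$, $\lambda=0$, $\epsilon(2j)=(j+k_0)^{-2}$ and $\epsilon(2j+1)=(j+k_0)^{-1}$, with $k_0$ sufficiently large. There is a nonempty open set of $(a,b,\theta_0,x(0))$, with $b\ne0$, on which $|x(k)|\to\infty$ exponentially. On this set every estimate is controllable, the estimates converge, the prediction error tends to zero, and the gain $v(k)/x(k)$ tends to zero.
\end{thm}

Thus the bounded gain condition \cite[Assumption 5 b)]{EPY} can hold along a divergent trajectory. Step 2 in the proof of \cite[Theorem 1]{EPY} also uses a uniform bound on the least norm deadbeat gains. Here these gains are $-a_k/b_k$, and $b_k\to0$.

\subsection{Two inputs}

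The second example shows that a better choice of $\epsilon(k)$ is not a general remedy.

\begin{thm}\label{thm:c2}
Let $q=2$, $a=4$, $b=(0,1)$, $R=\mathrm{diag}(1,\frac12)$ and $\lambda=\frac12$. There is a nonempty open set of $(\theta_0,x(0))$, with $x(0)\ne0$, on which $b_k\neq0$ and $|x(k)|\ge3^k|x(0)|$ for all $k$, for every sequence $\epsilon(k)\in[0,1]$, even one chosen online. The same holds if \eqref{old1} is replaced by the infinite horizon linear quadratic regulator of the current estimate, with any state weight $Q>0$.
\end{thm}

\section{Conclusion and Outlook}

We have shown that a signal model is sufficient for the control of an unknown stabilizable and detectable linear system of bounded order. With a scaled input box in place of a terminal weight, an estimate that cannot be steered to the terminal set produces an exciting input by optimality alone. The estimator can then be left unmodified.

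Three limitations remain. The proof uses that the saturated entries of a plan are actually applied, and we make no claim for the variant that applies only the first input of each plan. The input bounds scale with the signals, so they are not hard actuator limits; fixed limits would exclude global results for exponentially unstable systems. Finally, the constants depend on the system and on the conditioning of the box, and transients may be large. A natural next step is to design boxes that maximize the excitation constant $\sigma$ in the proof of Theorem \ref{thm:key}.

\appendix
\section{Proofs}

The value of the constant $C$ may change from line to line.

\subsection{Proof of Lemma \ref{lem:sat}}

Let $\Lambda=[A^{N-1}B,\dots,B]\in\R^{\bar n\times qN}$. The squared norm is strictly convex, so all solutions of \eqref{P2} have the same terminal state $P$. The solution set is therefore the intersection of the box with a translate of $\ker\Lambda$. Call an entry of a solution free if it is strictly between its bounds. A solution is a vertex if and only if no nonzero element of $\ker\Lambda$ is supported on its free entries. Hence a vertex has at most $\bar n$ free entries. One reaches a vertex from any solution by at most $qN$ moves along such kernel vectors.

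Now suppose that any $\bar n$ columns of $\Lambda$ are linearly independent. Since \eqref{P1} is infeasible, $P\ne0$. By optimality, $P$ is orthogonal to the columns that belong to free entries. There are thus fewer than $\bar n$ such columns, and they are independent. So every solution is a vertex, and the solution is unique.

The condition on $\Lambda$ says that finitely many polynomials in $\Theta$ are nonzero. It holds for $A=\mathrm{diag}(1,\dots,\bar n)$ and $B_{l,i}=l^{N(i-1)}$, where the minors are generalized Vandermonde determinants with distinct positive nodes. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:box}}

Let $q=1$. The first nonzero entry of a saturated point has an index $t_0\le\bar n$. The columns $t_0,\dots,t_0+\nu$ of $T(u)$ form a triangular matrix with nonzero diagonal, so $u$ is exciting.

For general $q$, let $Z\subset\R^{qN}$ be the set of sequences that are not exciting. If $u\in Z$, there are row vectors $g_0,\dots,g_\nu\in\R^{1\times q}$, not all zero, with
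\begin{align}\label{ann}
\sum_{l=0}^\nu g_lu_{t-l}=0,\qquad t=0,\dots,N-1 .
\end{align}
Let $l_0$ be the first index with $g_{l_0}\ne0$, and scale so that some entry $i$ of $g_{l_0}$ equals one. This leaves $q(\nu+1-l_0)-1$ coefficients. The equations \eqref{ann} for $t\ge l_0$ recursively determine the $N-l_0$ entries $u_{0,i},\dots,u_{N-1-l_0,i}$ as polynomials in these coefficients and the other entries of $u$. Hence $Z$ is covered by finitely many polynomial images of Euclidean spaces of dimension
\[
q(\nu+1-l_0)-1+qN-(N-l_0)\le qN-N+q(\nu+1)-1\le qN-\bar n-1 .
\]
Consequently, for every set $I$ of $qN-\bar n$ coordinates, the projection $Z_I$ of $Z$ to $\R^I$ is a null set. If $Z$ contains a saturated point of $\cU$, then $(\pm\beta_{t,i})_{(t,i)\in I}\in Z_I$ for some $I$ and some signs. These finitely many conditions confine $\beta$ to a null set. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:key}}

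Write $x=x(0)$, $\tilde A=A_*-A$ and $\tilde B=B_*-B$. Constants may depend on $\Theta_*$, $\pi$, $N$, $\cU$ and $M$, but not on $\Theta$, $L$, $x$ or $d$. Since $x(N)=P_\Theta(x,u)+\sum_tA^{N-1-t}e(t)$, we have
\begin{align}\label{start}
|x(N)|\le|P_\Theta(x,u)|+C|\be| .
\end{align}
If \eqref{P1} is feasible, this proves \eqref{key}. Suppose it is not, so that $x\ne0$. Put $\Delta=|x|+|\be|+|\bd|$.

\emph{Step 1: accuracy of the model on $\cR$.} The saturated points of $\cU$ form a compact set on which $T$ has full row rank. So the smallest singular value of $T$ is at least some $\sigma>0$ on this set. By Lemma \ref{lem:sat} and scaling,
\begin{align}\label{sv}
\sigma_{\min}(T(u))\ge\sigma L|x| .
\end{align}
Let $\xi(t)$ be the response of $(A_*,B_*)$ to $u$ from rest without disturbance, and put
\[
e^0(t)=\tilde A\xi(t)+\tilde Bu_t=\sum_{i=0}^tW_iu_{t-i},\qquad W_0=\tilde B,\quad W_i=\tilde AA_*^{i-1}B_*\ \ (i\ge1).
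\]
We have $e(t)=\tilde Ax(t)+\tilde Bu_t+d(t)$ and $|x(t)-\xi(t)|\le C(|x|+|\bd|)$. Hence $|e^0(t)|\le C\Delta$ for $t<N$.

Write $\pi(\zeta)=\sum_{l=0}^\nu\pi_l\zeta^{\nu-l}$ and $E_i=\sum_{l=0}^{\min\{i,\nu\}}\pi_lW_{i-l}$. For $i>\nu$ we have $E_i=\tilde AA_*^{i-\nu-1}\pi(A_*)B_*=0$. With $e^0(t)=0$ for $t<0$, it follows that
\[
\sum_{i=0}^\nu E_iu_{t-i}=\sum_{l=0}^\nu\pi_le^0(t-l),\qquad t=0,\dots,N-1 .
\]
Thus $\|[E_0,\dots,E_\nu]T(u)\|\le C\Delta$, and \eqref{sv} gives $\|E_i\|\le C\Delta/(L|x|)$. Since $\pi_0=1$, the same bound follows recursively for $W_0,\dots,W_\nu$. Now $\tilde A[B_*,\dots,A_*^{\nu-1}B_*]=[W_1,\dots,W_\nu]$, and the fixed matrix $[B_*,\dots,A_*^{\nu-1}B_*]$ has image $\cR$. Therefore
\begin{align}\label{acc}
|\tilde Ar+\tilde Bv|\le\frac{C\Delta}{L|x|}\,(|r|+|v|)\qquad\text{for all }r\in\cR,\ v\in\R^q .
\end{align}

\emph{Step 2: comparison with a true deadbeat input.} The subspace $\cR$ is $A_*$-invariant and is reachable in $N$ steps. So there is a linear map $r\mapsto u^\circ(r)$ on $\cR$ such that $u^\circ(r)$ steers $(A_*,B_*)$ from $r$ to zero in $N$ steps. The corresponding states $r_t$ lie in $\cR$, and $|r_t|+|u_t^\circ|\le C|r|$. Choose $L_*\ge1$ such that $u^\circ(r)\in L_*|r|\,\cU$ for all $r\in\cR$. This choice does not involve $M$.

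Let $r$ be the orthogonal projection of $x$ onto $\cR$. Since $|r|\le|x|$ and $L\ge L_*$, the input $u^\circ=u^\circ(r)$ is feasible for \eqref{P2}. From $r_N=0$ we obtain
\[
P_\Theta(x,u^\circ)=A^N(x-r)-\sum_{t=0}^{N-1}A^{N-1-t}(\tilde Ar_t+\tilde Bu_t^\circ).
\]
Optimality of $u$ and \eqref{acc} yield
\[
|P_\Theta(x,u)|\le|P_\Theta(x,u^\circ)|\le C\dist(x,\cR)+C\Delta/L .
\]
Together with \eqref{start} and $L\ge1$, this gives \eqref{key}. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:est}}

Let $\mu_k$ be the minimal value in \eqref{est}. The objective is strongly convex and $\Theta_*$ is feasible, so
\[
\mu_k+\|\Theta_k^\circ-\Theta_*\|^2\le f_k(\Theta_*)+\|\Theta_k-\Theta_*\|^2 .
\]
Convexity of the squared norm then gives
\begin{align}\label{fej}
\|\Theta_{k+1}-\Theta_*\|^2+(1-\lambda_k)\mu_k\le\|\Theta_k-\Theta_*\|^2+f_k(\Theta_*).
\end{align}

(a) For (E1) we have $\sum_kf_k(\Theta_*)\le\bar N\sum_k|d(k)|^2$. By \eqref{fej}, $\Theta_k$ is bounded and $\sum_k\mu_k<\infty$. For $k$ in block $j$,
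\begin{align}\label{eb}
|e(k)|\le|x(k+1)-\Theta_k^\circ\phi(k)|+\|\Theta_k^\circ-\Theta_{jN}\|\,|\phi(k)|\le(1+|\phi(k)|)\sum_{i=jN}^k\sqrt{\mu_i},
\end{align}
which proves \eqref{pred}.

For (E2), put $\Theta_k^\circ=\Theta_{k+1}$ and $\mu_k=|x(k+1)-\Theta_{k+1}\phi(k)|^2+\|\Theta_{k+1}-\Theta_k\|^2$. Strong convexity gives $J_{k+1}(\Theta_{k+1})\ge J_k(\Theta_k)+\mu_k$. Moreover, $\|\Theta_k-\Theta_0\|^2\le J_k(\Theta_k)\le J_k(\Theta_*)$, which is bounded in $k$. So again $\Theta_k$ is bounded and $\sum_k\mu_k<\infty$, and \eqref{eb} applies.

(b) At the last time $k$ of block $j$ we have $\Theta_k=\Theta_{jN}$. Hence
$|\be_j|/|\bphi_j|\le f_k(\Theta_k^\circ)^{1/2}+\|\Theta_k^\circ-\Theta_k\|\le\sqrt{2\mu_k}$.
Inserting this into \eqref{fej} gives \eqref{norm}. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:lift}}

Let $\chi(\zeta)=\zeta^{m-n}\det(\zeta I-F)=\sum_{l=0}^m\chi_l\zeta^{m-l}$ and $\Xi_i=\sum_{l=0}^{\min\{i,m\}}\chi_lF^{i-l}$. By the Cayley--Hamilton theorem, $\Xi_i=0$ for $i\ge m$. The solution formula for \eqref{sys} gives
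\begin{align*}
\sum_{l=0}^m\chi_ly(k+1-l)&=\sum_{i=0}^{m-1}H\Xi_iGv(k-i)+d_0(k),\\
d_0(k)&=H\Xi_{k+1}z(0)+\sum_{i=0}^{m-1}H\Xi_iw_z(k-i)+\sum_{l=0}^m\chi_lw_y(k+1-l).
\end{align*}
Solving for $y(k+1)$ and appending the shift equations yields \eqref{true} with $d=(d_0,0)$. Both claims on $d$ follow. If $z(0)=0$ and $w=0$, then $x$ is the response of $(A_*,B_*)$ from rest, so $x(k)\in\cR$.

There are fixed matrices $O$ and $D$ such that, for $k\ge m-1$,
\begin{align}\label{obs}
x(k)=Oz(k-m+1)+D\big(v(k-1),\dots,v(k-m+1)\big)+\tilde w(k),
\end{align}
where $\tilde w(k)$ is a fixed linear function of $w(k-m+1),\dots,w(k)$. For the impulse response this gives $A_*^iB_*=OF^{i-m+1}G$ for $i\ge m-1$. Hence $\pi(\zeta)=\zeta^{m-1}\chi(\zeta)$ satisfies $\pi(A_*)B_*=O\chi(F)G=0$.

Let $\Pi$ be the orthogonal projection whose kernel is the reachable subspace of $(F,G)$. Then $\Pi z(k+1)=(\Pi F\Pi)\Pi z(k)+\Pi w_z(k)$. By stabilizability, the spectral radius of $\Pi F\Pi$ is less than some $\rho\in(0,1)$. So $|\Pi z(k)|\le C\omega(k)$.

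In \eqref{obs}, replace $z(k-m+1)$ by $(I-\Pi)z(k-m+1)$ and delete $\tilde w(k)$. This changes $x(k)$ by at most $C\omega(k)$. The new vector is a value of the lifted signal on an undisturbed trajectory from rest, so it lies in $\cR$. For $k<m-1$, the vector $x(k)$ is within $C\omega(k)$ of the undisturbed response from rest to the same input. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: estimates for one block.} This step is also used for Theorem \ref{thm:exp}. Put $s_j=|x(jN)|$ and $\omega_j=\omega(jN+N)$, and fix $\bar\gamma$ with $\max\{\gamma,\rho\}<\bar\gamma<1$. Since $\omega(k)\le\omega(k+1)/\rho$, we have $s_0\le C\omega_0$, and Lemma \ref{lem:lift} gives $\dist(x(jN),\cR)+|\bd_j|\le C\omega_j$. The input constraint and \eqref{true} imply
\begin{align}\label{crude}
s_{j+1}+|\bphi_j|\le C(L_js_j+\omega_j).
\end{align}
If the models are bounded, Theorem \ref{thm:key} provides an $L_0$, depending on their bound, such that
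\begin{align}\label{fine}
s_{j+1}\le\bar\gamma s_j+C(|\be_j|+\omega_j)\qquad\text{whenever }L_j\ge L_0 .
\end{align}
Finally, by detectability there is $K$ such that $F-KH$ is Schur stable, and
\begin{align}\label{det}
z(k+1)=(F-KH)z(k)+Ky(k)+Gv(k)+w_z(k)-Kw_y(k).
\end{align}

\emph{Step 2: the gain is bounded.} Since $w\in\ell_2$, the sequences $\omega_j$ and $d(k)$ are in $\ell_2$. By Lemma \ref{lem:est}(a), it suffices to treat models that satisfy \eqref{pred}. Then $|\be_j|\le\eta_j(1+|\bphi_j|)$ with $\eta\in\ell_2$.

Let $S_j=3+\sum_{i\le j}s_i^2$ and suppose that $S_j\to\infty$. Then $L_j\to\infty$. For large $j$, \eqref{crude} and \eqref{fine} give
\[
s_{j+1}\le\bar\gamma s_j+C(\eta_jL_js_j+\eta_j+\omega_j)\le\bar\gamma s_j+C(\eta_j+\omega_j)\sqrt{S_j\log S_j}.
\]
By convexity of the square,
\[
s_{j+1}^2\le\bar\gamma s_j^2+C(\eta_j+\omega_j)^2S_j\log S_j .
\]
Put $V_j=S_j+\frac{\bar\gamma}{1-\bar\gamma}s_j^2$. Then
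\[
V_{j+1}-V_j=\frac{s_{j+1}^2-\bar\gamma s_j^2}{1-\bar\gamma}\le C(\eta_j+\omega_j)^2V_j\log V_j ,
\]
and therefore $\log V_{j+1}\le\big(1+C(\eta_j+\omega_j)^2\big)\log V_j$. The product of these factors converges. So $V_j$ is bounded, which contradicts $S_j\to\infty$.

Hence $s\in\ell_2$ and $L_j$ is bounded. By \eqref{crude}, $y,v\in\ell_2$, and by \eqref{det}, $z\in\ell_2$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:exp}}

Put $\eta_j=|\be_j|/|\bphi_j|$. If $\bphi_j=0$, put $\eta_j=0$ and note that $\be_j=\bd_j$.

(a) Since $N\ge m$, we have $\bd_j=0$ for $j\ge1$. There is no update in block $0$. So \eqref{norm} gives $\|\Theta_k-\Theta_*\|\le\|\Theta_0-\Theta_*\|$ and $\sum_{j\ge1}\eta_j^2\le2\|\Theta_0-\Theta_*\|^2$. These bounds, and all constants below, are independent of $z(0)$. By \eqref{crude} and \eqref{fine}, there is $j_0\ge1$ such that $s_j\le C|z(0)|$ for $j\le j_0$ and
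\[
s_{j+1}\le(\bar\gamma+C\eta_jL_j)s_j+C\bar\gamma^j|z(0)|,\qquad j\ge j_0 .
\]
For $j_0\le i\le j$, the Cauchy--Schwarz inequality gives
\[
\prod_{l=i}^{j-1}(\bar\gamma+C\eta_lL_l)\le\bar\gamma^{j-i}\exp\Big(C\Big(\sum_{l<j}L_l^2\Big)^{1/2}\Big)=\bar\gamma^{j-i}\exp(o(j)),
\]
because $L_l^2=o(l)$. Hence $s_j\le C(j+1)\bar\gamma^j\exp(o(j))|z(0)|$. The claim follows from \eqref{crude} and \eqref{det}.

(b) Fix $L\ge L_0$, so that \eqref{fine} holds for all $j$. Constants may now depend on $L$. As in \cite{Mil}, we separate the blocks in which the disturbance is relatively small. For $\varepsilon\in(0,1]$, call $j$ good if $j\ge1$ and $\omega_j<\varepsilon s_j$. For good $j$ we have $s_j\le|\bphi_j|\le Cs_j$, and so
\[
s_{j+1}\le(\bar\gamma+C\eta_j+C\varepsilon)s_j .
\]
Over $l$ consecutive good blocks, \eqref{norm} gives $\sum\eta_j^2\le8M^2+C\varepsilon^2l$, and hence $\sum\eta_j\le C\sqrt l+C\varepsilon l$. The product of the $l$ factors is thus at most $\bar\gamma^l\exp(C\sqrt l+C\varepsilon l)$. So far $C$ is independent of $\varepsilon$. Fix $\kappa_1\in(\bar\gamma,1)$ and choose $\varepsilon$ so small that the product is at most $C\kappa_1^l$.

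If $i$ is not good, then $s_i\le C\omega_i$, and $s_{i+1}\le C\omega_i$ by \eqref{crude}. Taking for $i$ the last such index not exceeding $j$, we obtain $s_j\le C\kappa_1^{j-i}\omega_i$. Therefore
\[
|\bphi_j|\le C\sum_{i=0}^j\kappa_1^{j-i}\omega_i .
\]
To bound $z(k)$ and $v(k)$, we may by causality set $w(i)=0$ for $i>k$. Insert the definition of $\omega_i$ and use \eqref{det}. Convolutions of exponentially decaying sequences decay exponentially, so \eqref{iss} follows. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:nl}}

Let $C,\kappa$ be as in \eqref{iss}. Fix $\kappa_1\in(\kappa,1)$ and put $\varepsilon=(1-\kappa/\kappa_1)/(2C)$. Replace $f$ and $h$ by their linearizations outside small balls around the origin. By differentiability, the balls can be chosen such that the modified system has the form \eqref{sys} with $|w(k)|\le\varepsilon(|z(k)|+|v(k)|)$ everywhere.

For $U_k=\max_{i\le k}\kappa_1^{-i}(|z(i)|+|v(i)|)$, inequality \eqref{iss} gives $U_k\le C|z(0)|+U_k/2$. Thus $|z(k)|+|v(k)|\le2C\kappa_1^k|z(0)|$. For small $|z(0)|$ the trajectory stays in the balls, where the two systems coincide. \hfill$\Box$

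\subsection{Proof of Theorem \ref{thm:c1}}

We show that the rescaled closed loop is a small perturbation of a logistic map. Fix $j$ and put $t=1/(j+k_0)$, $s_i=x(2j+i)^{-2}$ and $\tau=\tau_{2j}=t^2s_0$. At the times $k=2j+i$, $i=0,1,2$, write
\[
b_k=-\tau^2Y_i,\qquad a_k=a+\tau Z_i,\qquad v(k)=\tau K_ix(k),\qquad h_i=\tau/\tau_k .
\]
The growth factor of the state is $g_i=a+b\tau K_i$. Hence $s_{i+1}=s_i/g_i^2$ and
\[
h_0=1,\qquad h_1=tg_0^2,\qquad h_2=(1+t)^2g_0^2g_1^2 .
\]
For $i=0,1$, equations \eqref{old1} and \eqref{old2} become
\begin{gather*}
K_i=\frac{h_i(a+\tau Z_i)Y_i}{1+h_i\tau^3Y_i^2},\qquad
E_i=\frac{(b+\tau^2Y_i)K_i-Z_i}{1+s_i+\tau^2K_i^2},\\
Z_{i+1}=Z_i+E_i,\qquad Y_{i+1}=Y_i-K_iE_i .
\end{gather*}
The values of $(Y_0,Z_0)$ for the index $j+1$ are $(Y^+,Z^+)=(h_2^2Y_2,h_2Z_2)$. For $a\ne0$, all these expressions extend continuously to $s_0=t=0$. There $g_0=g_1=a$, $K_0=aY_0$ and $K_1=0$, so that
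\[
Y_1=Y_0(1-a^2bY_0+aZ_0),\qquad Y^+=a^8Y_1,\qquad Z^+=0 .
\]
Take $a=2^{1/8}$ and $b=a^{-2}$. On the rectangle $|Y_0-\frac12|\le0.1$, $|Z_0|\le0.01$, we then have $Y_1>0$ and
\[
|Y^+-\tfrac12|=|-2(Y_0-\tfrac12)^2+2aY_0Z_0|<0.04 .
\]
So the rectangle is mapped into its interior.

By uniform continuity, there is $\eta>0$ such that this remains true, with $Y_1>0$ and $g_0,g_1\ge1.05$, for all $(a,b)$ within $\eta$ of the chosen values and all $s_0,t\in[0,\eta]$. Choose $k_0\ge1/\eta$, such a pair $(a,b)$, an initial state $x(0)>\eta^{-1/2}$ and an initial estimate with $(Y_0,Z_0)$ in the interior of the rectangle. These choices contain a nonempty open set.

Since $s_0$ and $t$ decrease with $j$, the pair $(Y_0,Z_0)$ stays in the rectangle for all $j$. Hence $b_k<0$ and $x(k)\ge1.05^kx(0)$. The quantities $a_k-a$, $b_k$ and $v(k)/x(k)$ are $O(x(k)^{-2})$, so the prediction error is $O(x(k)^{-1})$. \hfill$\Box$

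\subsection{Proof of Theorem \ref{thm:c2}}

At time $k$, write $x=x(k)$, $b_k=(\delta,\delta^2Y)$, $\tau_k=\delta^2t$ and $s=x^{-2}$. Put
\[
K=\frac{a_k}{1+t+2\delta^2Y^2},\qquad h=\frac{K(4-2KY-Kt)}{K^2+\delta^2(1+s+4K^2Y^2)} .
\]
Then $v(k)=-Kx\,(1/\delta,\,2Y)$, and the model predicts the next state $Ktx$. The system and \eqref{old2} give
\[
x^+=(4-2KY)x,\qquad a_{k+1}=a_k+\frac{h\delta^2}{2K},\qquad \delta^+=\Big(1-\frac h2\Big)\delta,\qquad Y^+=\frac{1-h}{(1-h/2)^2}\,Y .
\]
At $(a_k,Y,\delta)=(4,0,0)$ we have $K\ge2$ and $h=1$ for all $s,t\in[0,1]$. So there is $\eta\in(0,1)$ such that $|a_k-4|,|Y|,|\delta|\le\eta$ and $s,t\in[0,1]$ imply $|h-1|\le0.1$, $K\ge1$ and $4-2KY\ge3$. In this region, for $\delta>0$,
\[
0.45\,\delta\le\delta^+\le0.55\,\delta,\qquad |Y^+|\le|Y|/2,\qquad |x^+\delta^+|\ge|x\delta|,\qquad |a_{k+1}-a_k|\le0.55\,\delta^2 .
\]

Start in the open set given by $|a_0-4|<\eta/2$, $|Y|<\eta$, $0<\delta<\eta/2$ and $|x\delta|>1$. As long as $|x\delta|>1$ and $\delta<1$, we have $s\le1$ and $t=\epsilon(k)/(x\delta)^2\le1$. The total change of $a_k$ is at most $0.55(\eta/2)^2/(1-0.55^2)<\eta/2$. By induction the trajectory stays in the region, which proves the first claim.

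The infinite horizon regulator is \eqref{old1} with $\tau_k=1/P$, where $P>0$ solves $P=Q+a_k^2P/(1+Pb_k^\top R^{-1}b_k)$. This equation implies $Pb_k^\top R^{-1}b_k>a_k^2-1$. Thus $0<t<(1+2\delta^2Y^2)/(a_k^2-1)<1$ in the region, and the same induction applies. \hfill$\Box$

\end{document}
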